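# Prediction with Advice of a Sample of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the $\epsilon$-quantile regret do not contain the number of experts, but the algorithms that attain them listen to every expert. We determine how many experts are really needed. Learner sees only $n$ experts drawn from a pool of arbitrary size, and competes for $T$ steps with the whole pool, which may react to his decisions. In every bounded game with finitely many outcomes, we give an algorithm for which sampling adds a term of order $(T/\epsilon n)^2$ to the usual complexity term $\ln(1/\epsilon)$. We prove matching lower bounds for all nontrivial mixable games and for a class of convex games that includes the absolute-loss game. When Reality does not see the current decision, we find a threshold at about $\sqrt T/\epsilon$ experts, where the regret in finite games falls from linear to optimal.

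## 1 INTRODUCTION

This paper is about prediction with expert advice (PEA) when there are too many Experts to listen to. In PEA (Cesa-Bianchi and Lugosi, 2006), Learner repeatedly chooses a decision after seeing those of Experts, Reality chooses an outcome, and every decision incurs a loss. In a huge pool the single best Expert is an unrealistic target. Chaudhuri et al. (2009) therefore proposed comparing Learner's cumulative loss $L_T$ with the loss $L_T^\epsilon$ of the top $\epsilon$-quantile of Experts. For bounded convex games, Chernov and Vovk (2010) achieved

$$L_T\le L_T^\epsilon+2\sqrt{T\ln\frac1\epsilon}+7\sqrt T. \tag{1}$$

As far as regret is concerned, a pool of any size thus behaves like $1/\epsilon$ Experts.

The nominal number of Experts has disappeared from this bound, but it remains in the algorithm, which sums over the whole pool at each step. A Learner who faces an unknown or infinite number of Experts can consult only some of them. How many does he need?

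The tempting answer is again $1/\epsilon$, since a sample of that order is likely to meet the top $\epsilon$-quantile. This is correct if Experts and Reality ignore Learner. But (1) makes no such assumption. Learner's decisions carry information about his sample, and they can influence which Experts end up in the top quantile.

Our main result (Theorems 1 and 2) is that a secret random sample of $n$ Experts replaces $\ln(1/\epsilon)$ by

$$\ln\frac1\epsilon+\Theta\left(\Big(\frac{T}{\epsilon n}\Big)^2\right).$$

For the two standard kinds of games this gives the following orders of magnitude, with constants depending only on the game. The last column is tight (Corollary 3).

| Game | Regret with $n$ Experts | Experts needed for regret $R$ |
|---|---|---|
| Mixable, e.g. square loss | $\ln\frac1\epsilon+\big(\frac T{\epsilon n}\big)^2$ | $\dfrac{T}{\epsilon\sqrt R}$ |
| Convex with a tie, e.g. absolute loss | $\sqrt{T\ln\frac1\epsilon}+\frac{T^{3/2}}{\epsilon n}$ | $\dfrac{T^{3/2}}{\epsilon R}$ |

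So the algorithm, too, can be freed from the nominal number of Experts, but only with a sample that grows with $T$. In every nontrivial game, fewer than $c\sqrt T/\epsilon$ Experts give linear regret. This remains true when Reality must move without seeing Learner's current decision. In that protocol, slightly more than $\sqrt T/\epsilon$ Experts already give the rate (1) in finite games (Theorem 4).

The upper bounds combine a randomized form of defensive forecasting with information-theoretic tools from adaptive data analysis. The lower bounds adapt the tracing technique of interactive fingerprinting codes.

Section 2 gives the protocol. Section 3 contains the algorithms and bounds, and Subsection 3.4 relates them to earlier work. The technical lemmas are proved in Section 4.

## 2 NOTATION AND SETUP

A game $(\Omega,\Gamma,\lambda)$ consists of a finite set $\Omega$ of $K\ge2$ outcomes, a set $\Gamma$ of decisions, and a loss function $\lambda:\Gamma\times\Omega\to[0,1]$. We assume that the set of loss vectors $\lambda(\gamma,\cdot)$ is compact.

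The pool of Experts is a finite or countable set $\Theta$ with a probability distribution $\pi$. Learner's only access to the pool is through a sample.

---
**Protocol 1** Prediction with a Sample of Experts

Learner secretly draws $\theta_1,\dots,\theta_n$ independently from $\pi$.
**for** $t=1,\dots,T$ **do**
  Each Expert $\theta\in\Theta$ chooses $\gamma_t^\theta\in\Gamma$.
  Learner is shown $\gamma_t^{\theta_1},\dots,\gamma_t^{\theta_n}$.
  Learner announces $\gamma_t\in\Gamma$.
  Reality announces $\omega_t\in\Omega$.
**end for**

---

We refer to Experts and Reality together as *Opponent*. Opponent knows Learner's strategy and sees his announced decisions. She sees neither his sample nor his private random numbers. All strategies are measurable. In proving upper bounds we condition on Opponent's random numbers and so assume that she is deterministic.

Let $L_t$ and $L_t^\theta$ be the cumulative losses of Learner and Expert $\theta$. Put

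$$L_T^\epsilon=\min\{x:\pi\{\theta:L_T^\theta\le x\}\ge\epsilon\},\qquad R_T^\epsilon=L_T-L_T^\epsilon .$$

Expert $\theta$ is *good* if $L_T^\theta\le L_T^\epsilon$. Throughout, $m=\epsilon n$.

For $\eta>0$ and $\delta\ge0$, call a game *$(\eta,\delta)$-mixable* if for every finitely supported distribution $w$ on $\Gamma$ there is $\gamma\in\Gamma$ with

$$e^{-\eta(\lambda(\gamma,\omega)-\delta)}\ge\sum_{\gamma'}w(\gamma')e^{-\eta\lambda(\gamma',\omega)}\quad\text{for all }\omega .$$

A game is *mixable* if it is $(\eta,0)$-mixable for some $\eta$, and hence for all smaller $\eta$ (Vovk, 1998). It is *convex* if every convex combination of loss vectors is coordinatewise at least some loss vector. By Hoeffding's lemma, a convex game is $(\eta,\eta/8)$-mixable for every $\eta$.

For a distribution $P$ on $\Omega$, let $B(P)=\min_\gamma\mathrm E_P\lambda(\gamma,\cdot)$. The minimizers are the *Bayes decisions* for $P$. A game is *nontrivial* if no decision is optimal for all outcomes at once. It has a *tie* if some $P$ of full support has two Bayes decisions with different loss vectors.

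For example, let $\Omega=\{0,1\}$ and $\Gamma=[0,1]$. The square loss $(\gamma-\omega)^2$ gives a nontrivial mixable game. The absolute loss $|\gamma-\omega|$ gives a convex game with a tie.

## 3 ALGORITHMS AND BOUNDS

### 3.1 DEFENSIVE FORECASTING FROM A SAMPLE

Defensive forecasting chooses decisions that prevent a potential from growing. Chernov and Vovk use sums of exponentials of regrets. Such a sum can be dominated by one sampled Expert, whom Learner would then expose. We use instead

$$\Phi_t=\sum_{i=1}^n\ln(1+u_{t,i}),\qquad u_{t,i}=\epsilon\,e^{\eta(L_t-L_t^{\theta_i}-\delta t)},$$

which gives each Expert a weight of at most 1. We also add noise calibrated to the disagreement among Experts.

Algorithm 1 has parameters $\epsilon$, $\eta\in(0,1]$, $\delta\ge0$ and $b\ge2$. It uses a dummy Expert $\theta_0$ of weight $w_0=b$, who always makes the same decision.

---
**Algorithm 1** Defensive Forecasting from a Sample (step $t$)

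1. Put $w_i=u_{t-1,i}/(1+u_{t-1,i})$ for $i=1,\dots,n$, and $W=\sum_{i=0}^nw_i$.
2. For each $\omega$, compute
$$X_i=e^{-\eta\lambda(\gamma_t^{\theta_i},\omega)},\qquad \mu=\frac1W\sum_{i=0}^nw_iX_i,\qquad Q=\sum_{i=0}^nw_i(X_i-\mu)^2 .$$
Draw an independent standard normal $z_{t,\omega}$, and put
$$Y_t(\omega)=\mu+\frac Q{4W}+z_{t,\omega}\frac{\sqrt{b(Q+b)}}W. \tag{2}$$
3. Announce a decision $\gamma_t$ minimizing $\max_\omega\big(Y_t(\omega)-e^{-\eta(\lambda(\gamma,\omega)-\delta)}\big)$, selected by a fixed measurable function of $Y_t$.

---

A step takes $O(nK)$ operations and one minimization over $\Gamma$.

**Theorem 1.** *Let the game be $(2\eta,\delta)$-mixable, where $\eta\le1$. Let $\beta\in(0,1/2]$, $\epsilon n\ge24/\beta$ and $\kappa=K/\beta$. For any pool and any Opponent, Algorithm 1 with $b=2+480\kappa T/(\epsilon n)$ achieves, with probability at least $1-\beta$,*

$$R_T^\epsilon\le\delta T+\frac H\eta,\qquad H=\ln\frac1\epsilon+3+C\kappa\ln\kappa\,\Big(\frac T{\epsilon n}\Big)^2, \tag{3}$$

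*where $C$ is an absolute constant. In particular, Learner can achieve $R_T^\epsilon=O(H)$ in a mixable game and $R_T^\epsilon\le2\sqrt{TH}$ in a convex game.*

*Proof.* We first bound the growth of $\Phi_t$. Fix a step $t$, and put

$$\zeta_t=\max_\omega z_{t,\omega}^2,\qquad \xi=\frac{b(\zeta_t+1/4)}W .$$

Since $|z|\sqrt{b(Q+b)}\le(Q+b)/4+bz^2$, for each $\omega$ we have

$$\mu-\xi\le Y_t(\omega)\le\mu+\frac Q{2W}+\xi .$$

Mixability at rate $2\eta$ gives a decision $\gamma^*$ such that, for each $\omega$,

$$e^{-\eta(\lambda(\gamma^*,\omega)-\delta)}\ge\sqrt{\mu^2+Q/W}\ge\mu+\frac Q{2W}.$$

The second inequality uses $\sqrt{\mu^2+Q/W}+\mu\le2$. Hence the minimum in line 3 is at most $\xi$. At the actual outcome $\omega_t$, the number $U=e^{-\eta(\lambda(\gamma_t,\omega_t)-\delta)}$ therefore satisfies $U\ge\mu-2\xi$. Also $U\ge1/3$. Since $u_{t,i}=u_{t-1,i}X_i/U$,

$$\Phi_t-\Phi_{t-1}=\sum_{i=1}^n\ln\Big(1+w_i\Big(\frac{X_i}U-1\Big)\Big)\le\frac{W(\mu-U)}U+b\Big(1-\frac{X_0}U\Big)\le b(6\zeta_t+3).$$

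The $\zeta_t$ are independent and $\mathrm Ee^{\zeta_t/4}\le\sqrt2K$. By Markov's inequality, with probability at least $1-\beta/2$,

$$\sum_t\zeta_t\le4T\ln(2K)+4\ln(2/\beta)\le8T\ln\kappa .$$

As $\Phi_0\le m$, on this event

$$\Phi_T\le m+51\,bT\ln\kappa. \tag{4}$$

Next we show that the sample contains many good Experts. The sequence $Y_1,\dots,Y_{t-1}$ determines all announced moves before step $t$, and hence the advice of the whole pool up to and including step $t$. Given this sequence, $w_i$ and $X_i$ depend on the sample only through $\theta_i$. By Lemma 6, the hypothesis of Lemma 5 holds for the messages $Y_t$ with $\rho=15K/b$.

The full sequence $Y_1,\dots,Y_T$ determines the set of good Experts. Any fixed set of weight at least $\epsilon$ contains fewer than $m/2$ of the $\theta_i$ with probability at most $e^{-m/8}$, by Chernoff's bound. So, by Lemma 5, the probability that fewer than $m/2$ of the $\theta_i$ are good is at most

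$$\frac8m\Big(\frac{15KT}b+\ln2\Big)\le\frac\beta4+\frac6m\le\frac\beta2 .$$

Otherwise $\Phi_T\ge\frac m2\big(\eta(R_T^\epsilon-\delta T)+\ln\epsilon\big)$. Combining this with (4), and writing $x=T/m$, we get

$$\eta(R_T^\epsilon-\delta T)\le\ln\frac1\epsilon+2+102(2x+480\kappa x^2)\ln\kappa .$$

Since $204x\ln\kappa\le1+102^2x^2\kappa\ln\kappa$, this proves (3) with $C=6\cdot10^4$.

For a convex game take $\eta=\sqrt{H/T}$ and $\delta=\eta/4$. If $H>T$, the claimed bound is trivial. □

Fix $K$ and $\beta$. A sample of size $O(T/\epsilon)$ makes $H\le\ln(1/\epsilon)+4$, and so recovers (1) for the given $T$ and $\epsilon$. In a mixable game the same sample gives regret $O(\ln(e/\epsilon))$.

**Remark 1.** In a convex game, one sample of size $O(T/\epsilon_0)$ serves all $\epsilon\ge\epsilon_0$ at once, where $\epsilon_0\le1/2$. Let $J=\lceil\log_2(1/\epsilon_0)\rceil$. For $j=1,\dots,J$, run an independent copy of Algorithm 1 with

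$$\epsilon_j=2^{-j},\qquad\beta_j=2^{(j-J)/2}/40,\qquad n_j=\lceil C'2^jT/\beta_j\rceil .$$

For a suitable $C'=C'(K)$, copy $j$ has $H\le j\ln2+4$. Also $\sum\beta_j<0.1$ and $\sum n_j=O(T/\epsilon_0)$. Merge the copies by the strategy of Chernov and Vovk (2010, Theorem 3) with weights $2^{-j}$. Its regret to copy $j$ is at most $2\sqrt{Tj\ln2}+7\sqrt T$. Theorem 1 applies to each copy, with the rest of the system as its Opponent. Thus, with probability at least $0.9$,

$$R_T^\epsilon\le4\sqrt{T\ln(2/\epsilon)}+11\sqrt T\quad\text{for all }\epsilon\ge\epsilon_0 .$$

### 3.2 LOWER BOUNDS ON $\epsilon$-QUANTILE REGRET

The next theorem shows that no strategy avoids the last term of $H$.

**Theorem 2.** *For every nontrivial game there is $c>0$ with the following property. Let $\epsilon\le1/4$ and $1\le\epsilon n\le cT$, and let the pool consist of $N\ge100n$ equally weighted Experts. Then Opponent has a randomized strategy that, against any Learner, ensures with probability at least $0.9$ that*

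$$R_T^\epsilon\ge c\min\Big\{T,\ \Big(\frac T{\epsilon n}\Big)^2\Big\}. \tag{5}$$

*If the game has a tie, she can ensure with the same probability that*

$$R_T^\epsilon\ge c\min\Big\{T,\ \frac{T^{3/2}}{\epsilon n}\Big\}. \tag{6}$$

*Proof.* Write $\operatorname{osc}f=\max f-\min f$, and put

$$\alpha=\frac{10^{-4}}{1+60m/\sqrt T}\ge10^{-6}\min\{1,\sqrt T/m\}.$$

Suppose we have a distribution $P$ whose probabilities are all at least $q$, a Bayes decision $\gamma^0$ for $P$, and a decision $\gamma^1$ such that $h=\lambda(\gamma^1,\cdot)-\lambda(\gamma^0,\cdot)$ satisfies

$$s:=\operatorname{osc}h>0,\qquad\Delta:=\mathrm E_Ph\le qs\alpha/4. \tag{7}$$

Here $q>0$ will depend only on the game. We show that Opponent can force regret $qs\alpha T/8$, and then find such decisions.

Choose $\omega_+,\omega_-$ with $h(\omega_+)-h(\omega_-)=s$. Interpret each decision $\gamma$ as the estimate

$$\hat p(\gamma)=\frac{\lambda(\gamma,\omega_+)-\lambda(\gamma^0,\omega_+)-\lambda(\gamma,\omega_-)+\lambda(\gamma^0,\omega_-)}s .$$

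Experts follow the tracing strategy of Subsection 4.2, in which each active Expert advises $\gamma^1$ with a hidden probability $p_t$ and $\gamma^0$ otherwise. We take $A=10$ and the test

$$\varphi(\gamma,p)=\max\{-1,\min\{1,(\hat p(\gamma)-p)/\alpha\}\}.$$

Reality chooses $\omega_t$ to maximize

$$v_t(\omega)=\lambda(\gamma_t,\omega)-\lambda(\gamma^0,\omega)-p_th(\omega).$$

Call step $t$ *accurate* if $|\hat p(\gamma_t)-p_t|<\alpha$. By (11) in Lemma 8,

$$\sum_t\mathrm E\big[p_t(1-p_t)\mathbf 1\{t\text{ is accurate}\}\big]\le\alpha(T+60m\sqrt T)=10^{-4}T .$$

As $p_t$ is uniform on $[0,1]$, we have $p_t(1-p_t)<1/200$ with probability at most $1/50$. So the expected number of accurate steps is at most $T/25$. With probability at least $0.92$, at least half of the steps are inaccurate.

Since $\gamma^0$ is Bayes for $P$, we have $\Delta\ge0$ and $\mathrm E_Pv_t\ge-\Delta$. Therefore

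$$v_t(\omega_t)\ge\mathrm E_Pv_t+q\operatorname{osc}v_t\ge qs\,|\hat p(\gamma_t)-p_t|-\Delta .$$

Also $\|h\|_\infty\le s+\Delta\le2s$. Inequality (10) of Lemma 8 holds with probability at least $0.98$. Thus, with probability at least $0.9$,

$$R_T^\epsilon\ge\sum_tv_t(\omega_t)-20s\sqrt T\ge\frac{qs\alpha T}4-20s\sqrt T\ge\frac{qs\alpha T}8. \tag{8}$$

The last step needs $\alpha\sqrt T\ge160/q$. This holds for small $c$, because $1\le m\le cT$ implies $\alpha\sqrt T\ge10^{-4}/(\sqrt c+60c)$.

A tie provides (7) with $\Delta=0$ and with $s,q$ depending only on the game. Then (8) gives (6).

For a general nontrivial game, take the segment $(P_p)_{p\in[0,1]}$ from Lemma 9, and let $q$ be the smallest probability occurring in $P_0$ or $P_1$. Fix Bayes decisions for $P_0$ and $P_1$. The difference of their loss vectors has oscillation $s_0>0$.

Put $r=\lceil4/(q\alpha)\rceil$ and choose a Bayes decision for each $P_{l/r}$, $0<l<r$. Oscillation is subadditive, so two consecutive decisions $\gamma^0,\gamma^1$, say for $P=P_{l/r}$ and $P'=P_{(l+1)/r}$, have $s\ge s_0/r$. Since $\mathrm E_{P'}h\le0$,

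$$\Delta\le\mathrm E_Ph-\mathrm E_{P'}h=\frac{\mathrm E_{P_0}h-\mathrm E_{P_1}h}r\le\frac sr .$$

So (7) holds, and (8) gives $R_T^\epsilon\ge q^2s_0\alpha^2T/40$. This is (5). □

Let $n(R)$ be the least sample size with which Learner can achieve $R_T^\epsilon\le R$ with probability at least $0.9$, for every pool and every Opponent.

**Corollary 3.** *Let $\epsilon\le1/4$. In a nontrivial mixable game,*

$$n(R)=\Theta\Big(\frac T{\epsilon\sqrt R}\Big)\qquad\text{for }\ C_1\ln\frac1\epsilon\le R\le\frac T{C_1}.$$

*In a convex game with a tie,*

$$n(R)=\Theta\Big(\frac{T^{3/2}}{\epsilon R}\Big)\qquad\text{for }\ C_1\sqrt{T\ln\frac1\epsilon}\le R\le\frac T{C_1}.$$

*The constant $C_1$ and the implied constants depend only on the game.*

*Proof.* Solve (3), with $\beta=0.1$, and (5) or (6) for $n$. For large $C_1$, the stated ranges of $R$ ensure the conditions on $\epsilon n$ in both theorems. A Learner with $\epsilon n<1$ is covered by giving him $\lceil1/\epsilon\rceil$ Experts. □

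### 3.3 SIMULTANEOUS MOVES

In Protocol 1, as in the protocol for (1), Reality sees $\gamma_t$ before choosing $\omega_t$. Randomized algorithms are often studied in the *simultaneous* protocol, where she sees only $\gamma_1,\dots,\gamma_{t-1}$. There the gradual trade-off of Corollary 3 becomes a threshold.

Call a game *finite* if $\Gamma$ is the set of distributions on $D\ge2$ pure decisions and $\lambda$ is the expected loss. The absolute-loss game is the basic example.

**Theorem 4.** *Consider the simultaneous protocol, and let $\epsilon\le1/4$.*

*(a) For every nontrivial game there is $c>0$ such that, if $1\le\epsilon n\le c\sqrt T$ and the pool consists of $N\ge n/c$ equally weighted Experts, Opponent can ensure $\mathrm ER_T^\epsilon\ge cT$.*

*(b) In a finite game, a sample of size $O\big(\sqrt{DT\ln(DT)}/\epsilon\big)$ suffices to achieve, for any pool and any Opponent, with probability at least $0.9$,*

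$$R_T^\epsilon\le\sqrt{\tfrac12T\ln\lceil3/\epsilon\rceil}+280\sqrt T .$$

*Proof.* (a) Take the segment $(P_p)$ and the gap $g$ from Lemma 9. Let $\gamma^0$ and $\gamma^1$ be Bayes for $P_{1/3}$ and $P_{2/3}$. Experts follow the tracing strategy with $A=\max\{5,\sqrt{8/g}\}$ and

$$\varphi(\gamma)=\mathrm E_{P_0}\lambda(\gamma,\cdot)-\mathrm E_{P_1}\lambda(\gamma,\cdot).$$

Reality draws $\omega_t$ from $P_{p_t}$, which does not require seeing $\gamma_t$. For every $\gamma$,

$$\mathrm E_{P_p}\lambda(\gamma,\cdot)\ge B(P_{1/2})-(p-\tfrac12)\varphi(\gamma).$$

So (11) gives $\mathrm EL_T\ge TB(P_{1/2})-3Am\sqrt T$. Integrating over $p_t$ shows that $\bar L_T$ in Lemma 8 has expectation $\frac T2\big(B(P_{1/3})+B(P_{2/3})\big)$. Using (10), and $L_T^\epsilon\le T$ where (10) fails, we obtain

$$\mathrm ER_T^\epsilon\ge gT-3Am\sqrt T-A\sqrt T-2T/A^2 .$$

This is at least $gT/2$ for small $c$.

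(b) Split the sample into $k$ groups of $\lceil3/\epsilon\rceil$ Experts. Each group runs the exponentially weighted average forecaster. The final loss $L_T^j$ of group $j$ exceeds that of its best member by at most $R_0=\sqrt{\frac12T\ln\lceil3/\epsilon\rceil}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Let $\eta=1/\sqrt T$ and $f(x)=\ln(1+e^x)$. Learner maintains a number $\tau$, initially 0. At step $t$ he repeats the following *trial* until it is accepted:

- Choose a group $j$ uniformly, and accept with probability $w_j=f'\big(\eta(L_{t-1}-L_{t-1}^j)+\tau\big)$.
- On rejection, increase $\tau$ by $\eta$.
- On acceptance, decrease $\tau$ by $\eta$ and announce a pure decision drawn from the current decision of group $j$.

After $2T$ rejections in total, $\tau$ stays at least $\eta T$, so all $w_j\ge1/2$. Hence the total number $M$ of trials satisfies $\mathrm EM\le4T$.

Consider the potential

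$$\Psi=\frac1k\sum_jf\big(\eta(L-L^j)+\tau\big)-\frac\tau2,$$

evaluated at the current losses. A trial changes it by at most $2\eta$ in absolute value. The outcome $\omega_t$ is determined before the trials of step $t$. So, given acceptance, Learner's expected loss is the $w$-weighted average of the groups' losses. Let $\bar w=\frac1k\sum_jw_j$. Since $f''\le1/4$, the conditional expected change of $\Psi$ in a trial is at most

$$(1-\bar w)\,\eta(\bar w-\tfrac12)-\bar w\,\eta(\bar w-\tfrac12)+\frac{\eta^2}2\le\frac{\eta^2}2 .$$

Separating the drift from the martingale part, the final value of $\Psi$ satisfies

$$\mathrm E\max\{\Psi,0\}\le\ln2+\tfrac12\eta^2\,\mathrm EM+2\eta\sqrt{\mathrm EM}<7 .$$

Thus $\Psi\le140$ with probability at least $0.95$. If at least half of the groups contain a good Expert, then $f(x)\ge\max\{x,0\}$ gives $\Psi\ge\eta(R_T^\epsilon-R_0)/2$. Together these give the claimed bound.

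It remains to bound the probability that more than half of the groups contain no good Expert. Regard the result of each trial, a pure decision or a rejection, as a message. Given the earlier messages, its distribution is the average of $k$ distributions on $D+1$ symbols, and the $j$th of these depends on the sample only through group $j$. More than half of the groups miss a fixed set of weight at least $\epsilon$ with probability at most $2^ke^{-3k/2}\le e^{-k/2}$. By Lemmas 5 and 7, the required probability is at most

$$\frac2k\Big(\frac{8(D+1)T(1+\ln2k)}k+\ln2\Big).$$

This is at most $0.05$ when $k$ is a sufficiently large constant multiple of $\sqrt{DT\ln(DT)}$. □

### 3.4 DISCUSSION OF BOUNDS

Bound (1) has been refined by Luo and Schapire (2015), Koolen and van Erven (2015), Negrea et al. (2021) and Freund et al. (2026), among others. Their algorithms read the whole pool. Theorem 2 shows that, for fixed $\epsilon$, no algorithm can attain the order of (1) in the absolute-loss game from a sample of size $o(T)$. Theorem 1 shows that $O(T)$ is enough.

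Other restrictions on access to Experts have been studied for the regret to the best of $N$ Experts. Seldin et al. (2014) limit the advice seen at each step. Woodruff et al. (2023) and Peng and Rubinstein (2023) limit memory against an adaptive adversary, and the former use differential privacy to conceal the Experts being followed. In those models Learner can eventually reach every Expert, and the trade-offs depend polynomially on $N$. We know of no earlier determination of the number of Experts needed for quantile regret.

Technically, the closest work is in adaptive data analysis (Dwork et al., 2015). There, $T$ adaptively chosen averages can be estimated to accuracy $\alpha$ from about $\sqrt T/\alpha^2$ observations (Bassily et al., 2016). Using this to imitate the weighted average over the pool to accuracy $1/\sqrt T$ would take about $T^{3/2}$ Experts, even for constant $\epsilon$. Algorithm 1 needs fewer because it does not estimate averages over the pool. It controls its regret to the sample, and requires only that the sample keep half of its share of good Experts.

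Several ingredients come from that field:

- Noise calibrated to the variance, and its analysis by leave-one-out divergences, are due to Feldman and Steinke (2018). Lemma 5 is essentially theirs, and Lemma 6 is a weighted variant of their calculation.
- Lemma 7 is a version of the subsampling bound of Blanc (2023).
- The tracing strategy adapts the attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015). The identity behind (11) is a form of the fingerprinting lemma (Bun et al., 2017).

Logistic weights with rejection sampling are familiar from boosting (Bradley and Schapire, 2007).

What connects these tools to regret is the gap between mixing at rates $\eta$ and $2\eta$. It is proportional to the variance of the advice, so it absorbs most of the noise in (2). Theorem 2 shows that the remainder is unavoidable.

Some questions remain open. Our algorithms need $T$ in advance, and we have not optimized the dependence on $K$ and $\beta$. For convex games that are neither mixable nor have a tie, (3) and (5) need not match. The two parts of Theorem 4 differ by a factor of $\sqrt{\ln T}$.

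## 4 HIDING AND TRACING THE SAMPLE

### 4.1 INFORMATION REVEALED BY LEARNER

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I$ for mutual information.

Let $S=(S_1,\dots,S_k)$ have independent coordinates, and let $S_{-i}$ be $S$ without $S_i$. Let $Y=(Y_1,\dots,Y_M)$ be a sequence of messages, where $M$ is a stopping time of the messages with $\mathrm EM<\infty$.

**Lemma 5.** *Let $\nu$ denote the conditional distribution of the next message given $S$ and the earlier messages. Suppose there are always distributions $\nu^1,\dots,\nu^k$, with $\nu^i$ depending only on $S_{-i}$ and the earlier messages, such that $\sum_i\mathrm{KL}(\nu\|\nu^i)\le\rho$. If a measurable set $F$ satisfies $\Pr\{(S,y)\in F\}\le e^{-a}$ for every fixed $y$, where $a>0$, then*

$$\Pr\{(S,Y)\in F\}\le\frac{\rho\,\mathrm EM+\ln2}a .$$

*Proof.* By the chain rule and independence,

$$I(S;Y)=\sum_iI(S_i;Y\mid S_{<i})\le\sum_iI(S_i;Y,S_{>i}\mid S_{<i})=\sum_iI(S_i;Y\mid S_{-i}).$$

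The $i$th term on the right is at most the expected divergence of the law of $Y$ given $S$ from any reference law that depends only on $S_{-i}$. Use the reference generated by the kernels $\nu^i$. The chain rule for divergence then gives $I(S;Y)\le\rho\,\mathrm EM$.

Under the product of the marginals of $S$ and $Y$, the set $F$ has probability at most $e^{-a}$. Data processing, applied to the indicator of $F$, gives $I(S;Y)\ge a\Pr\{(S,Y)\in F\}-\ln2$. □

**Lemma 6.** *Let $w_0=b\ge2$, and let $w_1,\dots,w_n$ and $X_0,\dots,X_n$ lie in $[0,1]$. Let $\nu$ be the normal distribution defined by (2), and let $\nu^i$ be the same distribution computed without index $i$. Then $\sum_{i=1}^n\mathrm{KL}(\nu\|\nu^i)\le15/b$.*

*Proof.* Let $\nu$ have mean $y$ and variance $\sigma^2$. Fix $i\ge1$, write $w=w_i$ and $d=X_i-\mu$, and use primes for quantities computed without $i$. Then $W'=W-w\ge W/2$, and

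$$\mu-\mu'=\frac{wd}{W'},\qquad Q-Q'=\frac W{W'}wd^2\le2wd^2\le b .$$

In particular, $Q'+b\ge(Q+b)/2$. The means differ by

$$y-y'=\frac w{W'}\Big(d+\frac{d^2}4-\frac{Q'}{4W}\Big).$$

Since $w$, $|d|$ and $Q/W$ are at most 1,

$$\frac{(y-y')^2}{\sigma'^2}\le\frac{2w(4d^2+Q/W)}{b(Q+b)} .$$

The sum of these terms over $i$ is at most $10/b$.

Next, $x=\ln(\sigma^2/\sigma'^2)$ equals $a_1-a_2$, where

$$0\le a_1=\ln\frac{Q+b}{Q'+b}\le\min\Big\{\ln2,\ \frac{4wd^2}{Q+b}\Big\},\qquad0\le a_2=2\ln\frac W{W'}\le\frac{4w}W .$$

As $x\le1$, we have $e^x-1-x\le x^2\le a_1^2+a_2^2$. The sum of these terms over $i$ is at most

$$\frac{16Q}{(Q+b)^2}+\frac{16}W\le\frac{20}b .$$

Finally, $2\,\mathrm{KL}(\nu\|\nu^i)=(y-y')^2/\sigma'^2+e^x-1-x$. □

**Lemma 7.** *Let $y_1,\dots,y_k$ be distributions on $D+1$ symbols, and let $V_a=\sum_jy_j(a)$. Put*

$$\nu(a)=\frac{V_a}k,\qquad\nu^j(a)=\frac{V_a-y_j(a)+1/k}{k-1+(D+1)/k}.$$

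*Then $\nu^j$ does not depend on $y_j$, and $\sum_j\mathrm{KL}(\nu\|\nu^j)\le2(D+1)(1+\ln2k)/k$.*

*Proof.* The first claim is immediate. Applying $\ln(1+x)\le x$ to the normalizing factors,

$$\sum_j\mathrm{KL}(\nu\|\nu^j)\le\frac1k\sum_{a:V_a>0}\sum_jV_a\ln\frac{V_a}{V_a-y_j(a)+1/k}-1+\frac{D+1}k. \tag{9}$$

Fix $a$. A term with $y_j(a)\le V_a/2$ is at most $y_j(a)+y_j(a)^2/V_a$, so these terms total at most $V_a+1$. At most one $j$ has $y_j(a)>V_a/2$. In that case $V_a<2$, and its term is at most $2\ln2k$. Substitute these bounds in (9) and use $\sum_aV_a=k$. □

### 4.2 THE TRACING STRATEGY

The strategy is specified by two decisions $\gamma^0,\gamma^1$, a number $A\ge5$, and a test $\varphi:\Gamma\times[0,1]\to[-1,1]$ that is Lipschitz in its second argument. The pool has $N\ge A^2n$ equally weighted Experts, $\epsilon\le1/4$, and $m\ge1$.

Opponent chooses a uniformly random set $\mathcal I$ of $\lceil4\epsilon N\rceil\le5\epsilon N$ Experts. Initially the members of $\mathcal I$ are *active* and have score 0. Step $t$ runs as follows.

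1. Opponent draws $p_t$ uniformly from $[0,1]$, and independent bits $x_{t,\theta}$ with mean $p_t$ for $\theta\in\mathcal I$.
2. Each active Expert $\theta$ advises $\gamma^{x_{t,\theta}}$. All other Experts advise $\gamma^0$.
3. Reality chooses $\omega_t$ by some rule that uses only $\gamma_t$, $p_t$ and fresh random numbers.
4. The score of each active $\theta$ increases by $\varphi(\gamma_t,p_t)(x_{t,\theta}-p_t)$. An Expert whose score reaches $A\sqrt T$ becomes inactive forever.

Opponent never needs to know the sample. An Expert who influences Learner accumulates score and is silenced, whereas the score of an unsampled Expert is a martingale. Put

$$h=\lambda(\gamma^1,\cdot)-\lambda(\gamma^0,\cdot),\qquad\bar L_T=\sum_t\big(\lambda(\gamma^0,\omega_t)+p_th(\omega_t)\big).$$

**Lemma 8.** *Against any Learner, with probability at least $1-2/A^2$,*

$$L_T^\epsilon\le\bar L_T+A\|h\|_\infty\sqrt T. \tag{10}$$

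*Moreover,*

$$\sum_t\mathrm E\big[(2p_t-1)\varphi(\gamma_t,p_t)-p_t(1-p_t)\,\partial_p\varphi(\gamma_t,p_t)\big]\le6Am\sqrt T. \tag{11}$$

*Proof.* Let $\mathcal S$ be the set of sampled Experts. Condition on $\mathcal S$ and $\mathcal I$, and take $\theta\in\mathcal I\setminus\mathcal S$. Given $p_t$ and the past, $x_{t,\theta}$ is independent of $(\gamma_t,\omega_t)$. So the score of $\theta$ is a martingale whose increments have variance at most $1/4$. By Kolmogorov's inequality, $\theta$ becomes inactive with probability at most $1/(4A^2)$. By Chebyshev's inequality, the same bound holds for the probability that

$$\sum_t(x_{t,\theta}-p_t)h(\omega_t)>A\|h\|_\infty\sqrt T .$$

Call a member of $\mathcal I$ *spoiled* if he is sampled or one of these two events occurs. The expected fraction of $\mathcal I$ that is spoiled is at most $n/N+1/(2A^2)\le3/(2A^2)$. By Markov's inequality, with probability at least $1-2/A^2$ at least a quarter of $\mathcal I$ is unspoiled. These are at least $\epsilon N$ Experts, and each has loss at most the right-hand side of (10). This proves (10).

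For (11), condition on $\mathcal S$, $\mathcal I$, Learner's random numbers and everything before step $t$. Then $\gamma_t=\gamma(x)$ is a function of the bits $x=(x_\theta)$ of the active members of $\mathcal S$. Their probability $\nu_p(x)=\prod_\theta p^{x_\theta}(1-p)^{1-x_\theta}$ satisfies

$$\nu_p(x)\sum_\theta(x_\theta-p)=p(1-p)\,\partial_p\nu_p(x).$$

Hence the expected increase in the total score of $\mathcal S\cap\mathcal I$ is

$$\sum_x\int_0^1\varphi(\gamma(x),p)\,p(1-p)\,\partial_p\nu_p(x)\,dp=\sum_x\int_0^1\big[(2p-1)\varphi-p(1-p)\partial_p\varphi\big]\nu_p(x)\,dp .$$

We integrated by parts, and the boundary terms vanish. So the left-hand side of (11) is the expected final total score of $\mathcal S\cap\mathcal I$. No score exceeds $A\sqrt T+1$, and $\mathrm E|\mathcal S\cap\mathcal I|\le5m$. This gives (11). □

The proof uses only that $|\mathcal S|\le n$ and that $\mathcal S$ is independent of Opponent's random numbers. The lower bounds therefore also hold for a Learner who picks his $n$ Experts by name before the game.

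The last lemma supplies the decisions used in the tracing strategy.

**Lemma 9.** *In a nontrivial game there are distributions $P_0,P_1$ of full support such that, with $P_p=(1-p)P_0+pP_1$,*

$$g:=B(P_{1/2})-\tfrac12\big(B(P_{1/3})+B(P_{2/3})\big)>0 .$$

*The loss vectors of any Bayes decisions for $P_0$ and $P_1$ differ by a nonconstant function.*

*Proof.* The function $B$ is concave and continuous. Suppose it is affine, and let $\gamma$ be Bayes for the uniform distribution. Then the inequalities $\lambda(\gamma,\omega)\ge\min_{\gamma'}\lambda(\gamma',\omega)$ become an equality when averaged over $\omega$. So all of them are equalities, and the game is trivial.

Thus $B$ is not affine on some closed segment in the interior of the simplex. It then fails to be affine on arbitrarily short subsegments. Take one so short that the concentric segment three times as long is still in the interior, and call the endpoints of the longer segment $P_0,P_1$. A concave function that is not affine on a segment lies strictly above its chord at the midpoint, so $g>0$.

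If Bayes decisions for $P_0$ and $P_1$ had loss vectors differing by a constant, their optimality would force the constant to be zero. A single decision would then be Bayes at both ends. By concavity $B$ would be affine on the whole segment, contradicting $g>0$. □

### References

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Blanc, G. (2023). Subsampling suffices for adaptive data analysis. *STOC*.

Bradley, J. K. and Schapire, R. E. (2007). FilterBoost: regression and classification on large datasets. *NIPS*.

Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: the price of online queries in differential privacy. *SODA*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chaudhuri, K., Freund, Y., and Hsu, D. (2009). A parameter-free hedging algorithm. *NIPS*.

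Chernov, A. and Vovk, V. (2010). Prediction with advice of unknown number of experts. *UAI*. arXiv:1408.2040.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.

Freund, Y., Harvey, N. J. A., Portella, V. S., Qi, Y., and Wang, Y.-X. (2026). A second order regret bound for NormalHedge. arXiv:2602.08151.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Koolen, W. M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.

Luo, H. and Schapire, R. E. (2015). Achieving all with no parameters: AdaNormalHedge. *COLT*.

Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F., and Roy, D. M. (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*.

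Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *FOCS*.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. (2014). Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.

Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173.

Woodruff, D. P., Zhang, F., and Zhou, S. (2023). On robust streaming for learning with experts: algorithms and lower bounds. *NeurIPS*.
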